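# Structurally Observable Signed Graphs: A Sharp Bound on the Sensors Saved by Signs and the Complexity of Saving Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** A marked digraph is structurally observable if every synchronous Boolean network with that dependency graph is observable from the marked vertices. Such digraphs can be recognized, and optimally marked, in polynomial time. This paper asks what changes when each arc is also known to be activating or inhibiting. We first prove that the signs can reduce the minimum number of sensors by a factor of at most 5/2, and at most 2 if all in-degrees are at most two. Both factors are attained. We then prove that recognizing structurally observable signed graphs is coNEXPTIME-complete, and PSPACE-complete under any fixed in-degree bound of at least two. Both results hold even if only one vertex is unobserved. Thus optimal signed marking has, unconditionally, no polynomial-time algorithm, while the known algorithm that ignores the signs approximates it with ratio exactly 5/2.

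## I. Introduction

Let $G=(V,E)$ be a digraph on $n\ge1$ vertices in which each arc has one sign, positive or negative. Loops are allowed and parallel arcs are not. Given a set $O\subseteq V$ of *marked* vertices, consider the Boolean network

$$
\begin{cases}
x_v[t+1]=f_v\big((\ell_{uv}[t])_{(u,v)\in E}\big), & v\in V,\\
y_v[t]=x_v[t], & v\in O.
\end{cases}\tag{1}
$$

The literal $\ell_{uv}$ is $x_u$ if the arc $(u,v)$ is positive, and $\neg x_u$ otherwise. Each $f_v$ is *admissible*, meaning that it is nondecreasing and depends on all its arguments. So $f_v$ is a constant at in-degree zero, the identity at in-degree one, and $\wedge$ or $\vee$ at in-degree two. The network is *observable* if distinct initial states give distinct output sequences.

**Definition 1.** The pair $(G,O)$ is a *structurally observable signed graph* (SOSG) if (1) is observable for every choice of admissible functions. It is a *structurally observable graph* (SOG) if every Boolean network whose dependency graph is the unsigned digraph $(V,E)$ is observable from $O$.

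Every SOG is an SOSG.

### A. Background and Motivations

Weiss and Margaliot characterized observable conjunctive networks by two graph properties and minimized the number of sensors in time $O(n^2)$ [1]. They also showed that these properties suffice for arbitrary node dynamics [2]. Zhu, Lu, Ho and Cao [3] introduced SOGs and deduced that the same properties characterize them. They also solved the problem of producing an SOG by rewiring as few vertices as possible. For a single given network, testing observability is NP-hard [4], and bounds on the number of sensors are studied in [5].

The motivation in [3] is that an interaction graph is easier to identify than node dynamics. Regulatory diagrams, however, usually record activation and inhibition as well. These signs are used in the structural analysis of monostability [6] and, for linear systems, of controllability [7], [8]. The SOG criterion discards them. Its necessity is proved with the conjunctive network, which is unavailable once an arc is known to be negative. It is therefore natural to ask how many sensors the signs can save, and whether the saving can be computed. To our knowledge, neither question has been studied.

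The closest complexity results concern fixed points and short cycles. Bridoux, Durbec, Perrot and Richard [9] proved that deciding whether a signed digraph admits a network with few fixed points is NEXPTIME-complete. Bridoux, Gadouleau, Kutner and Richard [10] recently obtained such results for unsigned digraphs. At bounded in-degree, these problems drop to $\mathrm{NP}^{\mathrm{NP}}$. We borrow from [9] the idea that an unspecified local function can store an exponentially long certificate. Our setting requires us to control exponentially long trajectories, and Lemma 2 below rules out positive cycles as memory.

### B. Contributions of This Paper

1. Signs reduce the minimum number of sensors by a factor of at most $5/2$, and at most $2$ when all in-degrees are at most two. Both bounds are attained (Theorem 3).
2. Recognizing SOSGs is coNEXPTIME-complete in general, and PSPACE-complete for each fixed in-degree bound $\Delta\ge2$ (Theorem 4). Neither minimum realization problem of [3] has a polynomial-time algorithm on general signed digraphs (Corollary 2).
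3. On an SOG, $n$ output samples always determine the initial state. On an SOSG, $2^{n^{\Omega(1)}}$ samples may be needed, even with in-degrees at most two (Corollary 3).

Section II presents the extremal example, and Section III locates the sensors that signs can save. Section IV proves the sharp bound. Section V treats complexity, with two constructions deferred to the appendices.

**Notations:**

- $\mathscr B=\{0,1\}$, and $\oplus$ is addition modulo two.
- Cycles are directed and include loops. A cycle is *negative* if it has an odd number of negative arcs, and *positive* otherwise.
- A *source* is a vertex of in-degree zero.
- For binary sequences, $p\le q$ means that $p[t]\le q[t]$ for all $t$.
- $h_{\rm u}(G)$ and $h_{\rm s}(G)$ are the least sizes of a set $O$ for which $(G,O)$ is an SOG and an SOSG, respectively.

## II. A Motivating Example: Two Sensors Instead of Five

Let $G_8$ be the signed digraph of the following system, in which each vertex is identified with its variable:

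$$
\begin{aligned}
&r_1[t+1]=\neg r_1[t],\qquad r_2[t+1]=\neg r_2[t],\\
&c_i[t+1]=c_{i+1}[t]\quad(i=0,1,2),\qquad c_3[t+1]=\neg c_0[t],\\
&u_1[t+1]=g_1(r_1[t],c_0[t],c_1[t]),\\
&u_2[t+1]=g_2(r_2[t],c_0[t],\neg c_1[t]).
\end{aligned}
$$

The unsigned criterion, recalled in Theorem 2, requires five sensors: one on each of $u_1,u_2$ and one on each of the three cycles.

**Theorem 1.** *The pair $(G_8,\{u_1,u_2\})$ is an SOSG.*

*Proof.* Put $s=c_0$, so that $c_1[t]=s[t+1]$ and $s[t+4]=\neg s[t]$. The sequence $d[t]=s[t]\oplus s[t+1]$ has period four and an odd number of ones per period. Hence it is constant on exactly one of the two parity classes of times.

Take two trajectories with equal outputs, and use primes for the second. Fix $i$, and write $r=r_i$ and $g^j=g_i(j,\cdot,\cdot)$. Let $\pi[t]\in\mathscr B^2$ be the last two arguments of $g_i$, and call it *mixed* if its entries differ. Thus $\pi[t]$ is mixed exactly when $d[t]=1$ if $i=1$, and exactly when $d[t]=0$ if $i=2$. Comparing the updates at times $t$ and $t+4$ gives

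$$
g^{r[t]}(\pi[t])=g^{r'[t]}(\pi'[t]),\qquad
g^{r[t]}(\neg\pi[t])=g^{r'[t]}(\neg\pi'[t]).\tag{2}
$$

We have $g^0\le g^1$ and $g^0\ne g^1$. The two projections are incomparable and $g_i$ depends on all its arguments, so one of $g^0,g^1$ is $\wedge$ or $\vee$. Call it $\gamma$, and call the other $\tilde\gamma$. We claim that one of the following holds.

- **(A)** $r=r'$, and at every time in some parity class $T_i$, the pairs $\pi,\pi'$ are equal or both mixed.
- **(B)** $\pi$ is mixed throughout one parity class, and $\pi'$ is mixed throughout the other.

If $r=r'$, then (2) gives (A) on the class where $\gamma$ is applied. Suppose that $r'=\neg r$. At each time, one trajectory then uses $\gamma$ and the other uses $\tilde\gamma$. If $\tilde\gamma$ is constant, (2) gives (B).

Otherwise $\tilde\gamma$ is a projection or the dual of $\gamma$. In both cases, (2) forbids applying $\gamma$ to a mixed pair. In the dual case it forbids this for $\tilde\gamma$ too. So in both trajectories the value of $g_i$ always equals one fixed coordinate of the pair, and $s=s'$. Since $\gamma$ is applied at every time in one of the trajectories, $\pi=\pi'$ is never mixed. This makes $d$ constant, which is impossible. The claim follows.

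Suppose that (B) holds for one index $i$. Then $d$ and $d'$ are constant on opposite parity classes, so they agree on neither class. This excludes (A) for the other index. Case (B) is excluded for that index as well, since it requires the opposite constant. Therefore (A) holds for both indices, and $r_1=r_1'$, $r_2=r_2'$.

If $T_1=T_2$, then at each $t\in T_1$ one of the two vertices receives an unmixed pair. Hence $s$ and $s'$ agree at $t$ and $t+1$, and $s=s'$. If $T_1\ne T_2$, then $d=d'$, so $s'=s$ or $s'=\neg s$. The latter forces $d=1$ on $T_1$ and $d=0$ on $T_2$, which is impossible. Thus the two trajectories coincide. ∎

## III. Structurally Observable Signed Graphs

**Definition 2.** An arc $(u,v)$ is *private* if $u$ is the only in-neighbor of $v$. Let $L$ be the set of vertices with no outgoing private arc. A cycle is *bare* if all its arcs are private and no other private arc starts on it. Let $\mathcal C$ be the set of bare cycles.

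No arc enters a bare cycle from outside. Bare cycles are therefore disjoint from each other, and they are also disjoint from $L$. In this language, the criterion given by Properties $P_1$ and $P_2$ of [3] reads as follows.

**Theorem 2 (see [1]–[3]).** *The pair $(G,O)$ is an SOG if and only if $O$ contains $L$ and meets every bare cycle. Hence $h_{\rm u}(G)=|L|+|\mathcal C|$.*

Call a bare cycle *hidden* if it misses $O$. Signs can save sensors only on bare cycles.

**Lemma 1.** *If $(G,O)$ is an SOSG, then $L\subseteq O$.*

*Proof.* Suppose that $v\in L\setminus O$, and take two states that differ only at $v$. Each out-neighbor $w$ of $v$ has an in-neighbor $u\ne v$. Let $f_w$ be the conjunction if $\ell_{uw}=0$ in these states, and the disjunction otherwise. The two states then have the same output and the same successor. ∎

The next lemma shows when the sensor on a bare cycle cannot be saved. It uses the standard canalizing construction of fixed points (cf. [9]).

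**Lemma 2.** *Let $C$ be a bare cycle, and let $Z$ be the set of vertices reachable from a source or from a positive cycle other than $C$. Suppose that every arc leaving $C$ ends in $Z$. If $(G,O)$ is an SOSG, then $O$ meets $C$.*

*Proof.* Note that $Z\cap C=\emptyset$. Choose a maximal family of disjoint positive cycles other than $C$. Every vertex of $Z$ is reachable from a source or from this family. Give each non-source vertex of $Z$ a parent: its predecessor on its cycle of the family, or else on a shortest path from the sources and the family.

Since the chosen cycles are positive, we can assign values $\beta_v$ on $Z$ so that the literal each non-source $v$ receives from its parent equals $\beta_v$. Let $f_v$ be the constant $\beta_v$ at sources. Elsewhere on $Z$, let it be the conjunction if $\beta_v=0$ and the disjunction if $\beta_v=1$. Started at these values, $Z$ never changes. The state of $C$ then affects no other vertex. ∎

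## IV. Minimum Realization Problems of Structurally Observable Signed Graphs

The two realization problems of [3] have the following signed versions.

**Problem 1.** Given a signed digraph, mark as few vertices as possible to obtain an SOSG.

**Problem 2.** Given a marked signed digraph, change the incoming signed arcs of as few vertices as possible to obtain an SOSG.

This section compares Problem 1 with its unsigned version. The task is to bound the number of hidden cycles in terms of the number of vertices that read them.

### A. Tap Systems

An *oscillator of level* $a\ge0$ has as its states all sequences $s:\mathbb Z\to\mathscr B$ with $s[t+2^a]=\neg s[t]$. A *static* oscillator has the two constant sequences as its states. A *tap* on an oscillator gives the signal $s[t+\delta]\oplus\epsilon$, for fixed $\delta\in\mathbb Z$ and $\epsilon\in\mathscr B$.

**Definition 3.** A *tap system* consists of $k$ oscillators and $h$ *gates*. A gate is a finite list of taps, possibly empty and possibly with repetitions. A state of the system specifies a state of each oscillator.

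A gate is *blind* to two states if some admissible function of its taps gives the same sequence in both. The system is *revealing* if there are no two distinct states to which all gates are blind.

Taking conjunctions gives two facts.

- **(F1)** A blind gate remains blind if we add taps whose signals agree in the two states.
- **(F2)** A gate is blind if the conjunction of some of its taps vanishes identically in both states.

**Lemma 3.** *A revealing tap system has $k\le\frac32h$. If every gate has at most two taps, then $k\le h$.*

*Proof.* We use induction on $k$. The case $k=0$ is trivial.

*Step 1: Reductions.* Suppose there is a static oscillator. Some gate taps it, since the system is revealing. Fix its state so that this tap is zero, and delete the oscillator, all its taps, and that gate. By (F1) and (F2), the remaining system is revealing.

Suppose next that a gate taps two different oscillators of the same level. Require these two taps to be complementary. This determines the second state as a shift of the first, possibly complemented, so all taps on the second oscillator become taps on the first. Delete the second oscillator and the gate. By (F2), the remaining system is revealing.

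Each reduction lowers both $k$ and $h$ by one and lengthens no gate, so induction applies. We may therefore assume that no oscillator is static, and that different oscillators tapped by one gate have different levels.

*Step 2: Only the two lowest taps matter.* Sort each gate by nondecreasing level. Form an undirected multigraph $\Gamma$ on the oscillators, with one edge for each nonempty gate. The edge joins the oscillators of the gate's first two taps. It is a loop if these coincide or if there is only one tap.

To *toggle* a state of level $a$ at $t_0$ is to complement it on $t_0+2^a\mathbb Z$. This gives another state. Let $K$ be a component of $\Gamma$. Suppose that two states of the system differ by at most one toggle in each oscillator of $K$, and agree elsewhere. We claim that every gate whose edge is outside $K$ is blind to them.

This is clear for a gate with at most two taps. Otherwise, its first two taps $q_1,q_2$ agree in the two states. A tap that disagrees belongs to an oscillator of $K$, whose level $a$ exceeds the levels of $q_1$ and $q_2$. It disagrees on one residue class modulo $2^a$, and $(q_1,q_2)$ is constant on that class. Put the tap in $J$ if this constant is $(1,0)$. Put all remaining taps other than $q_1,q_2$ in $I$. The function

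$$
(q_1\wedge q_2)\ \vee\ \Big(q_1\wedge\bigwedge_{p\in I}p\Big)\ \vee\ \Big(q_2\wedge\bigwedge_{p\in J}p\Big)
$$

is admissible, where an empty conjunction is $1$. It reads $I$ only when $(q_1,q_2)=(1,0)$, and $J$ only when $(q_1,q_2)=(0,1)$. So it never reads a tap at a time of disagreement, which proves the claim.

In particular, no component of $\Gamma$ consists of one vertex and no edge.

*Step 3: No component consists of two vertices and one edge.* Suppose that one does. Its gate has exactly one tap $r$ on an oscillator of level $a$, and one or more taps on an oscillator of level $b>a$. After shifting and complementing, we may take $r$ as the state of the first oscillator, and one tap $s$ as the state of the second. Choose any $r$ with $r[0]=0$. By Step 2, it suffices to make this gate blind to a nontrivial change with at most one toggle in each oscillator.

If every tap on $s$ has a shift divisible by $2^{a+1}$, toggle $s$ at $0$. These taps then change only at times when $r=0$, so the conjunction of all taps is unchanged.

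Otherwise there is a tap $s[t+\delta]\oplus\epsilon$ in which $\delta$ is an odd multiple of $2^v$ with $v\le a$. Call a residue $t$ modulo $2^b$ a *match* of $s$ if $s[t]=s[t+\delta]\oplus\epsilon$. This does not depend on the representative. Let $r'$ be $r$ toggled at $0$, and note that $r$ and $r'$ are $2^b$-periodic. By (F2), it suffices to find $s,s'$, differing by at most one toggle, such that $r=0$ at all matches of $s$ and $r'=0$ at all matches of $s'$.

Choose a set $T$ of residues modulo $2^b$, one from each class modulo $2^v$, as follows. If the class contains some $t\not\equiv0\pmod{2^a}$, choose whichever of $t,\ t+2^a$ has $r=0$. There $r'=0$ as well. The only other possibility is the class of $0$ when $v=a$, and there we choose $0$.

For $t\in T$, the times $t+\delta,\ t+2\delta,\dots,t+2^{b-v}\delta$ represent each residue modulo $2^b$ in the class of $t$ once, and the last represents $t$. Prescribe $s$ at these times in order, so that none but possibly the last is a match. This defines a state $s$ whose matches all lie in $T$.

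If $0$ is not a match, take $s'=s$. Otherwise $v=a$, and we let $s'$ be $s$ toggled at $\delta$. This changes the match status exactly at $0$ and $\delta$, so the match moves from $0$ to $\delta$. As $\delta$ is an odd multiple of $2^a$, we have $r[\delta]=1$ and $r'[\delta]=0$. In both cases the gate is blind, a contradiction.

*Step 4: Counting.* A component with $k'$ vertices and $h'$ edges has $k'\le h'+1$. By Steps 2 and 3, either $k'=h'=1$ or $h'\ge2$. In both cases $k'\le\frac32h'$, and summing gives $k\le\frac32h$.

Finally, suppose that all gates have at most two taps and that some component is a tree. Toggle an oscillator of highest level in this tree. In every gate that taps it, the other tap has lower level and is constant at the times of disagreement. One of $\wedge,\vee$ therefore makes the gate blind, a contradiction. Hence $k'\le h'$ in every component. ∎

### B. The Sharp Bound for Problem 1

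**Theorem 3.** *Every signed digraph $G$ satisfies*

$$h_{\rm s}(G)\le h_{\rm u}(G)\le\tfrac52\,h_{\rm s}(G).$$

*If all in-degrees are at most two, then $h_{\rm u}(G)\le2h_{\rm s}(G)$. Both upper bounds are attained by arbitrarily large digraphs.*

*Proof.* The first inequality is immediate. Let $(G,O)$ be an SOSG with $k$ hidden cycles. Let $U$ be the set of vertices outside these cycles that have an in-neighbor on one of them.

We first show that $|U|\le|L|$. Each $u\in U$ has in-degree at least two, because the hidden cycles are bare. A walk from $u$ along private arcs cannot repeat a vertex, since no private arc enters $u$ and at most one enters any other vertex. So it can be continued until it reaches $L$. Walking back from its end to the first vertex of in-degree at least two recovers $u$. Hence $|U|\le|L|$, and $|L|\le|O|$ by Lemma 1.

Next we build a tap system. The trajectories of a bare cycle of length $l$ correspond to the signals $s$ at one of its vertices. These satisfy $s[t+l]=s[t]$ if the cycle is positive, and $s[t+l]=\neg s[t]$ if it is negative. Associate a static oscillator with each positive hidden cycle. With each negative hidden cycle, associate an oscillator of level $a$, where $l$ is an odd multiple of $2^a$. Every oscillator state gives a trajectory of its cycle, and every literal from the cycle is a tap. The gate of $u\in U$ lists the literals that $u$ receives from hidden cycles.

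This system is revealing. Otherwise, take two distinct states to which all gates are blind. For $u\in U$, let $f_u$ be the conjunction of a function witnessing blindness with all the other literals of $u$. Start the hidden cycles in the two given states, and give all other vertices common initial values. By induction on time, the trajectories agree outside the hidden cycles, which contradicts observability.

Lemma 3 now gives $k\le\frac32|U|\le\frac32|O|$. Since $O$ contains $L$ and meets $|\mathcal C|-k$ bare cycles,

$$h_{\rm u}(G)=|L|+|\mathcal C|\le|O|+k\le\tfrac52|O|.$$

If all in-degrees are at most two, then $k\le|O|$, and the factor becomes $2$.

For sharpness, Theorems 1 and 2 and Lemma 1 give $h_{\rm u}(G_8)=5$ and $h_{\rm s}(G_8)=2$. For in-degree two, take vertices $p,q$ with negative loops, and two marked vertices that read $(p,q)$ and $(p,\neg q)$. Whichever of $\wedge,\vee$ they use, one computes a constant and the other computes $p$. This determines both $p$ and $q$, so $h_{\rm s}=2$ and $h_{\rm u}=4$. Disjoint copies give arbitrarily large examples. ∎

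**Corollary 1.** *The $O(n^2)$ marking algorithm of [1], [3], run without the signs, is an approximation algorithm for Problem 1 with worst-case ratio exactly $5/2$.*

## V. Further Analysis of Structurally Observable Signed Graphs

### A. Complexity of Recognition

A *sequential circuit* is a finite directed network of nodes that update synchronously with unit delay. Its nodes are COPY, NOT and two-input AND nodes, together with at most one ORACLE node. The ORACLE node applies an unspecified admissible function to one or more inputs. One node is designated the *alarm*.

A *run* consists of a choice of the oracle function and a periodic trajectory indexed by $\mathbb Z$. It is *quiet* if the alarm is always zero. The circuit is *odd* if every cycle contains an odd number of NOT nodes. We need this restriction because, as in Lemma 2, a positive cycle allows everything downstream of it to be frozen.

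**Lemma 4.** *From an odd sequential circuit, one can construct in polynomial time a marked signed digraph $(G,O)$ with the following properties.*

1. *Exactly one vertex is unmarked. All in-degrees are at most two, except at one vertex if the circuit has an ORACLE node.*
2. *$(G,O)$ is an SOSG if and only if the circuit has no quiet run.*
3. *If the alarm is zero for $T$ consecutive steps of some run, then some network on $G$ has two distinct initial states whose first $T$ outputs agree.*

**Lemma 5.** *Deciding whether an odd sequential circuit has a quiet run is NEXPTIME-hard. Without an ORACLE node, it is PSPACE-hard. Moreover, for each $N\ge1$ there is an odd circuit of size polynomial in $N$, without an ORACLE node, that has no quiet run but has a run whose alarm is zero for $2^N$ consecutive steps.*

The proofs are in Appendices I and II.

**Theorem 4.** *Deciding whether $(G,O)$ is an SOSG is coNEXPTIME-complete. For every fixed $\Delta\ge2$, it is PSPACE-complete on digraphs with in-degrees at most $\Delta$. Both statements remain true when $|V\setminus O|=1$.*

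*Proof.* To certify a negative answer, guess the truth tables and two distinct initial states. Check admissibility, and compare the outputs for $4^n$ steps. This suffices because there are only $4^n$ pairs of states. The procedure takes exponential time. At bounded in-degree it takes polynomial space, and all guesses can be enumerated in that space. Hardness follows from Lemmas 4 and 5, since PSPACE is closed under complement. ∎

### B. Consequences for Problems 1 and 2

**Corollary 2.** *Given $G$ and $h$, deciding whether $h_{\rm s}(G)\le h$ is coNEXPTIME-complete, and PSPACE-complete for each fixed in-degree bound $\Delta\ge2$. On general signed digraphs, no polynomial-time algorithm solves Problem 1, and none approximates Problem 2 within any multiplicative factor.*

*Proof.* For membership, apply the procedure above to every set of at most $h$ vertices.

For hardness, take the digraph of Lemma 4. Its unmarked vertex carries a bare loop (see Appendix I). Give each marked vertex a new out-neighbor of in-degree one and out-degree zero. In the enlarged digraph, $L$ is exactly the set of new vertices, and observing them is equivalent to observing $O$ in the original digraph. By Lemma 1, the enlarged digraph has $h_{\rm s}\le|L|$ if and only if $(G,O)$ is an SOSG.

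The optimum of Problem 2 is zero exactly on SOSGs. Finally, no coNEXPTIME-hard problem lies in P, by the time hierarchy theorem. ∎

### C. Length of the Observation Window

On an SOG, the first $n$ outputs determine the initial state [1], [2]. Lemma 4 and the last statement of Lemma 5 show that no polynomial bound holds for SOSGs.

**Corollary 3.** *There is a constant $c>0$ with the following property. For infinitely many $n$, some $n$-vertex SOSG with in-degrees at most two and one unmarked vertex carries a network in which two distinct initial states give the same outputs for at least $2^{n^c}$ steps.*

## VI. Conclusion

Knowing the signs of a Boolean network saves at most three fifths of the sensors required by its unsigned dependency graph, and this fraction is attained on eight vertices. Deciding whether even one sensor can be saved is coNEXPTIME-complete. We leave open whether a polynomial-time algorithm can approximate Problem 1 with a constant ratio below $5/2$.

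## Appendix I: Proof of Lemma 4

The digraph cannot prescribe whether a vertex computes $\wedge$ or $\vee$. We arrange that every unintended choice exposes the unmarked vertex.

*Step 1: Tests.* Let $H$ be a signed digraph. A *test* is a pair $(p,q)$ of literals of two different vertices of $H$. A periodic trajectory *passes* the test if $p\le q$ or $q\le p$.

Given $H$ and a list of tests, form $G$ as follows. Add a vertex $z$ with a positive loop. For each test, add a vertex $w$ that reads $(p,\neg q)$ and a vertex $u$ that reads $(z,w)$. Mark every vertex except $z$. We claim that

> $(\ast)$ $(G,O)$ is not an SOSG if and only if some network on $H$ has a periodic trajectory that passes all tests.

Two distinct trajectories with equal outputs differ exactly at $z$, and do so at all times. Each $u$ agrees in them, so each $w$ must constantly take the absorbing value of $f_u$. On the cycle that the trajectory eventually enters, $p\wedge\neg q$ or $p\vee\neg q$ is therefore constant. In each case $p$ and $q$ are comparable.

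Conversely, if $p\le q$, use $\wedge$ at $w$ and $u$, and start $w$ at $0$. Otherwise use $\vee$ at both, and start $w$ at $1$. Then $z$ affects no output. This proves $(\ast)$. It remains to construct $H$ and the tests.

*Step 2: The clock.* Take a negative cycle of length four, on which two consecutive vertices carry the signals $c[t]$ and $c[t-1]$. Add a vertex $e_0$ that reads $(c[t],\neg c[t-1])$, and a path $e_0\to e_1\to\dots\to e_7$ of positive arcs. Add the tests $(e_0,\neg e_j)$ for $j=1,\dots,7$.

Replacing all functions by their duals and complementing the trajectory preserves all tests. So we may assume that $e_0$ uses $\wedge$. Then $e_0$ is $8$-periodic, is not identically zero, and has no two consecutive ones. Its density of ones is thus at most $1/2$, so $e_0\ge\neg e_j$ would force equality. Passing the tests therefore gives $e_0\le\neg e_j$ for all $j$, and $e_0$ has exactly one $1$ in every eight steps. After a shift of time,

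$$e_i[t]=1\iff t\equiv i\pmod 8.\tag{3}$$

Conversely, a suitable shift of $c=11110000\cdots$ realizes (3) and passes these tests. We call $t\bmod 8$ the *phase*. Phase $0$ will carry the computation, and the other phases will identify the functions.

*Step 3: Main vertices.* Each *main* vertex $v$ receives a *pattern* $P_v\subseteq\{1,\dots,7\}$, written as a string of digits. A signal *follows* a pattern if, among the nonzero phases, it is $1$ exactly at the phases in the pattern. A negated signal has the complementary pattern.

There are three main vertices $\mu_1,\mu_2,\mu_3$, each on its own negative cycle of length four, with patterns $167$, $1247$ and $123$. Each pattern is compatible with $\mu_i[t+4]=\neg\mu_i[t]$. When the patterns are followed, the values at phase $0$ are $1$, $0$ and $1$, respectively.

Each circuit node becomes a main vertex with pattern $12$. Main vertices are joined by *links*, which are directed paths with new inner vertices. A negated input uses a link with exactly one negative arc, and all other links have only positive arcs. A COPY or ORACLE vertex receives a link of length $24$ from each of its inputs. Each NOT or AND node $v$ uses its own auxiliary main vertices, as follows.

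| Node | Intended operation | Input patterns | Pattern | Link lengths |
|---|---|---|---|---|
| $v=\mathrm{NOT}(p)$ | $n_1=\neg p\wedge\mu_1$ | 34567, 167 | 67 | 8, 8 |
| | $n_2=n_1\vee\mu_2$ | 67, 1247 | 12467 | 8, 8 |
| | $v=n_2\wedge\mu_3$ | 12467, 123 | 12 | 8, 8 |
| $v=\mathrm{AND}(p,q)$ | $n_3=q\vee\mu_2$ | 12, 1247 | 1247 | 16, 8 |
| | $v=p\wedge n_3$ | 12, 1247 | 12 | 24, 8 |

All links preserve phases, and each circuit step takes $24$ time steps. Every main vertex has $2\le|P_v|\le5$. At every main vertex other than the $\mu_i$, there is a nonzero phase at which all input patterns are $1$, and another at which all are $0$.

For each main vertex $v$, add the tests $(x_v,e_i)$ for $i\in P_v$, and $(x_v,\neg e_i)$ for $i\in\{1,\dots,7\}\setminus P_v$. For the alarm vertex $\alpha$, also add the *alarm test* $(x_\alpha,\neg e_0)$. This completes the construction, and property 1 holds.

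*Step 4: Passing all tests gives a quiet run.* Take a periodic trajectory that passes all tests, normalized as in (3).

First, every nonconstant main signal follows its pattern. Suppose that $i\in P_v$ and $x_v\not\ge e_i$. Then $x_v\le e_i$. For another $j\in P_v$, the inequality $x_v\ge e_j$ is now impossible, so $x_v\le e_j$, and hence $x_v\equiv0$. The phases outside $P_v$ are treated dually.

Second, no main signal is constant. The $\mu_i$ are nonconstant because they lie on negative cycles with no other inputs. Suppose that another main vertex is constantly $\beta$. Choose a phase at which all its input patterns equal $\neg\beta$. An admissible function maps $(\neg\beta,\dots,\neg\beta)$ to $\neg\beta$, so at a time of this phase some input literal equals $\beta$. That literal violates its pattern, and is therefore constantly $\beta$.

Repeating this step backward gives a cycle of constant main vertices, along which the value changes exactly at the negated links. Such a cycle has an even number of negated links. It corresponds to a cycle of the circuit with an even number of NOT nodes, contrary to oddness.

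Thus all patterns are followed. In each row of the table the two input patterns differ, so the output pattern forces the intended choice of $\wedge$ or $\vee$. At phase $0$, where $(\mu_1,\mu_2,\mu_3)=(1,0,1)$, the two gadgets compute $\neg p$ and $p\wedge q$. Hence $X_v[\tau]=x_v[24\tau]$, together with the function at the ORACLE vertex, is a run of the circuit.

Since $x_\alpha=0$ at phase $3$, the inequality $x_\alpha\ge\neg e_0$ fails. The alarm test thus gives $x_\alpha\le\neg e_0$, and the run is quiet.

*Step 5: The converse.* Given a run $X$, use the intended operations, the oracle function of the run, the clock (3), and the prescribed signals $\mu_i$. Let each node vertex $v$ follow the pattern $12$ and take the value $X_v[\tau]$ at the times $24\tau$, $24\tau+8$ and $24\tau+16$. By the table, this extends to a periodic trajectory of $H$ in which all patterns are followed. It passes every test except possibly the alarm test, and passes that one if the run is quiet. With $(\ast)$ and Step 4, this proves property 2.

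If the alarm is zero for $T$ consecutive steps, then $x_\alpha\wedge e_0=0$ for $24T$ consecutive times. Start the network at the first of these times. Use $\wedge$ at both vertices of the alarm test, with $w=0$ initially, and treat the other tests as in Step 1. The two values of $z$ then give equal outputs throughout this interval. This proves property 3. ∎

## Appendix II: Proof of Lemma 5

*Step 1: Shift registers.* Let $m\ge r\ge2$, and let $\phi,\psi$ be given by acyclic Boolean circuits. Consider periodic binary sequences $\xi$ and functions $A:\mathscr B^r\to\mathscr B$ that satisfy

$$
\xi[j]=\phi(W_j),\qquad \omega[j]=A(\xi[j-r],\dots,\xi[j-1]),\tag{4}
$$

where $W_j=(\xi[j-m],\dots,\xi[j-1])$ is the current *window*. The alarm at step $j$ is $\psi(W_j,\omega[j-m],\dots,\omega[j-1])$. We first realize (4) by an odd sequential circuit.

By the standard dual-rail construction [11], there is a polynomial-size $\wedge,\vee$-circuit $M$ that computes $\neg\phi$ when it is given each input bit together with its complement. Consider the recurrences

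$$
\begin{aligned}
c[\tau]&=\neg c[\tau-1],\\
\eta[\tau]&=\neg\Big(\big(c[\tau-1]\wedge\eta[\tau-1]\big)\vee\big(\neg c[\tau-1]\wedge M(\eta[\tau-2m],\dots,\eta[\tau-1])\big)\Big),\\
o[\tau]&=g(\eta[\tau-2r],\dots,\eta[\tau-1]),\\
\alpha[\tau]&=\neg c[\tau-1]\wedge\psi\big((\eta[\tau-2i])_{i=m,\dots,1},\ (o[\tau-2i])_{i=m,\dots,1}\big),
\end{aligned}\tag{5}
$$

where $g$ is admissible. In a periodic solution, shift time so that $c=1$ at even times. Then $\eta[2j+1]=\neg\eta[2j]$. Hence $\xi[j]=\eta[2j]$ and $\omega[j]=o[2j]$ satisfy (4) with

$$A(a_1,\dots,a_r)=g(a_1,\neg a_1,\dots,a_r,\neg a_r).\tag{6}$$

Moreover, $\alpha[2j]$ is the alarm of (4), and $\alpha[2j+1]=0$.

Conversely, every $A$ has the form (6). Let $g=0$ on vectors of weight below $r$. Define $g$ by (6) on the vectors occurring there, and let $g=1$ on all others. This function is nondecreasing. Each coordinate lies in the support of a weight-$r$ vector that also contains its partner coordinate, so $g$ depends on it. Thus every solution of (4) comes from a solution of (5).

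Now express each right side of (5) by an acyclic circuit, with a single ORACLE node for $g$. Write $p\vee q$ as $\neg(\neg p\wedge\neg q)$. Insert COPY nodes so that all input-output paths in the four circuits have the same number $D$ of nodes. Feed an input of lag $i$ from the corresponding output through $(i-1)D$ further COPY nodes.

The runs of this sequential circuit are the interleavings of $D$ periodic solutions of (5) with a common $g$. In particular, any one solution may be repeated $D$ times. So a quiet run exists exactly when (4) has a solution without alarm, and an alarm-free interval of a solution gives an alarm-free interval of a run that is at least as long.

A cycle through $c$ contains one NOT node. A cycle through $\eta$ contains the outer NOT and two NOT nodes for each disjunction it crosses. There are no other cycles, so the circuit is odd. If $\psi$ ignores $\omega$, we omit $o$ and the ORACLE node.

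*Step 2: Iterating a map.* Let $F:\mathscr B^N\to\mathscr B^N$ be given by an acyclic circuit. Encode $\zeta\in\mathscr B^N$ by the *block*

$$\langle\zeta\rangle=110\,\zeta_10\,\zeta_20\cdots\zeta_N0,$$

and let $m=2(2N+3)$ be twice the block length. Call a window *legal* if it occurs in some concatenation of blocks. A legal window contains a complete block, and the occurrences of $11$ locate the block boundaries.

Suppose that the last complete block of a legal window is $\langle\zeta\rangle$ and is followed by $i$ symbols. Let $\phi$ return symbol $i+1$ of $\langle F(\zeta)\rangle$. On illegal windows, let $\phi=0$ and $\psi=1$. These rules have polynomial-size circuits.

From a legal window, the register completes the current block, and then writes the blocks of its successive images under $F$. Hence the periodic solutions with legal windows are exactly the concatenations of blocks along periodic orbits of $F$. On legal windows, we let $\psi=0$ except as specified below.

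*Step 3: PSPACE-hardness.* Take a deterministic polynomial-space machine and an input. Encode configurations by $N'$ bits, so that the machine halts in fewer than $2^{N'}$ steps and then stays in its final configuration. Let $\zeta$ consist of an $N'$-bit counter and a configuration.

The map $F$ increments the counter and performs one machine step, leaving invalid encodings unchanged. When the counter wraps around to zero, it restores the initial configuration instead. This map has exactly one periodic orbit, which contains the whole computation. Raise the alarm when the window begins with a block that holds an accepting configuration. A quiet run exists exactly when the machine rejects, and no oracle is used.

*Step 4: NEXPTIME-hardness.* Babai, Fortnow and Lund [12] proved that the following problem, oracle-3-satisfiability, is NEXPTIME-complete. Given a Boolean formula $B$, decide whether there is a function $A_0:\mathscr B^s\to\mathscr B$ such that

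$$B\big(w,b_1,b_2,b_3,A_0(b_1),A_0(b_2),A_0(b_3)\big)=1$$

for all $w\in\mathscr B^{s'}$ and $b_1,b_2,b_3\in\mathscr B^s$.

Let $\zeta=(w,b_1,b_2,b_3)$, let $F$ add one modulo $2^N$, and put $r=2s$. Within a block, each $b_i$ is encoded by $r$ consecutive symbols, and the value of $\omega$ immediately after them is $A$ applied to this code. As $A$ varies, this defines an arbitrary function $A_0$.

When the window begins with a block, all three answers for that block are among the arguments of $\psi$. Raise the alarm if $B$ is false on the block and these answers. The unique orbit of $F$ visits every $\zeta$, so a quiet run exists exactly when a suitable $A_0$ exists.

*Step 5: Long quiet intervals.* Let $F$ add one modulo $2^N$, use no oracle, and raise the alarm when the window begins with $\langle0^N\rangle$. There is no quiet run. In the solution with legal windows, however, the alarm is raised only once in every $(2N+3)2^N$ steps. ∎
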